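# Projection pursuit cannot adapt to smoothness one projection at a time

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Projection pursuit discriminant analysis scores each direction using only the sample projected on that direction. We ask whether such a score can locate the best direction at the optimal rate when the smoothness of the densities is unknown. If the best direction has to outscore its rivals outside an event of polynomially small probability, the answer is negative, whichever density estimator or other statistic is used. We determine exactly which pairs of rate exponents are attainable on two Hölder classes, at each polynomial level of confidence. At high confidence, soft thresholding of wavelet coefficients is optimal among all projection indices. Its minimiser can nevertheless converge more slowly than the cube-root rate, although every marginal density is estimated almost optimally. The loss disappears when all directions share their thresholding decisions.

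*Some key words*: Adaptation; Discriminant analysis; Minimax; Projection index; Revealed preference; Soft threshold; Wavelet.

## 1. INTRODUCTION

A thresholded wavelet estimator nearly attains the minimax rate for a univariate density without knowledge of its smoothness (Donoho et al., 1996). One might expect a multivariate procedure assembled from such estimators to inherit this property. We examine this expectation for projection pursuit discriminant analysis (Posse, 1992; Renaud, 2002), which estimates the group densities along many directions and keeps the direction with the smallest estimated error rate.

Renaud (2002) proves a rate for the estimated error and the consistency of the resulting rule. He isolates the choice of direction as a problem of its own, and leaves open which bandwidth or thresholding rule suits it. We ask a prior question. Can any rule that sees one projected sample at a time choose the direction adaptively?

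For densities of smoothness $s$, the best direction can be estimated from $N$ observations at the rate $N^{-s/(2s+1)}$. We find that a projection index which improves on this rate by a power of $N$, even just for two spherical Gaussian groups, must fall short of it by a power of $N$ for some densities of smoothness $s$. The setting is described in § 2, and § 3 gives the exact trade-off. In § 4 we draw the consequences for the direction returned by an optimiser. Section 5 shows that a small amount of pooling across projections removes the difficulty.

## 2. BACKGROUND

### 2·1. *Discriminant analysis*

Let $(X_i,Y_i)$, for $i=1,\ldots,N$, be independent copies of $(X,Y)$, where $X\in R^M$, the dimension $M\geq2$ is fixed, and $Y\in\{1,2\}$ is the group. Write $p_g=\pi_gf_g$ for the density of group $g$ weighted by its prior probability. For a unit vector $\theta$, let $p^\theta(y)$ be the integral of a function $p$ over the hyperplane $\theta'x=y$. A partition $\mathscr R=\{\mathscr R_1,\mathscr R_2\}$ of the line defines a rule with error rate

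$$\Pi(\mathscr R,\theta)=1-\sum_g\int_{\mathscr R_g}p_g^\theta(y)\,dy.$$

The rule is called simple if cut points $c_1<\cdots<c_K$ divide the line into intervals assigned alternately to the two groups. Its pattern consists of $K=K(\mathscr R)$ and the group of the first interval. The angle between two unit vectors is denoted by $d$.

For $s>1$, let $\mathscr P_s$ be the class of problems satisfying the following conditions.

(C1) We have $p_g(x)\leq B\exp(-|x|)$.

(C2) For all $\theta$ and $q\in\{1,x_1,\ldots,x_M\}$, the function $(qp_g)^\theta$ has Hölder norm of order $s$ at most $B$. For integer $s$, this refers to a Lipschitz derivative of order $s-1$.

(C3) The minimum of $\Pi$ over all directions and Borel partitions is attained by a simple rule $(\mathscr R^*,\theta^*)$ with $K^*\leq B$ cuts. Every simple rule with $K\leq K^*$ and $d(\theta,\theta^*)\leq\pi/2$ satisfies

$$\Pi(\mathscr R,\theta)-\Pi(\mathscr R^*,\theta^*)\geq\delta^2/B,$$

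where $\delta=\min\{1,d(\theta,\theta^*)+|c-c^*|\}$ if the two patterns agree, and $\delta=1$ otherwise.

The last condition says that the optimum is nondegenerate. It determines the best direction $\theta^*$ up to sign. The multivariate Bayes rule need not depend on a single projection.

Let $\mathscr G$ be the class of problems with two equally likely groups $\mathcal N(\pm m,I_M)$, where $1/2\leq|m|\leq2$. Here $\theta^*=\pm m/|m|$. We fix two orders of smoothness $1<s<S$ and take $B$ sufficiently large in terms of $M$, $s$ and $S$, so that in particular $\mathscr G\subset\mathscr P_S$. We write $\gamma(s)=s/(2s+1)$. The letter $C$ denotes constants that depend neither on $N$ nor on the problem within its class.

### 2·2. *Projection pursuit*

By a *projection index* we mean any real measurable function

$$I(\theta)=I_N\{\theta;(\theta'X_1,Y_1),\ldots,(\theta'X_N,Y_N);U\},$$

where $U$ is an optional randomisation independent of the data. Small values are preferred. This covers estimated error rates based on any univariate density estimator, with any thresholding rule or bandwidth selector applied to the projected sample. No continuity is assumed, and $I$ need not estimate $\Pi$.

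We say that $I$ has *rate $b$ at level $\nu$* on a class if, for some $C$ and all large $N$,

$$\mathrm{pr}\{I(\theta)>I(\theta^*)\text{ whenever }N^{-b}\log^CN\leq d(\theta,\theta^*)\leq\pi/2\}\geq1-N^{-\nu}\tag{2·1}$$

for every problem in the class and either sign of $\theta^*$.

Comparisons of this kind drive the search algorithm used by Renaud (2002): (2·1) says that a search which has reached the best direction will not abandon it for a distant one. It places every global minimiser $\hat\theta$ within $N^{-b}\log^CN$ of $\pm\theta^*$, with probability at least $1-2N^{-\nu}$. Conversely, accuracy of $\hat\theta$ gives (2·1) whenever $I(\theta)-I(\hat\theta)$ lies between two positive multiples of $d^2(\theta,\hat\theta)$ on the hemisphere around $\theta^*$.

### 2·3. *Wavelet estimation of the marginal densities*

Let $\phi$ and $\psi$ be the scaling function and wavelet of a compactly supported orthonormal basis, with $\int\phi=1$ and $\sum_k\phi(y-k)=1$; see Härdle et al. (1998). We suppose that their derivatives $\dot\phi$ and $\dot\psi$ are Hölder continuous, and that $\int y^l\psi(y)\,dy=0$ for integers $0\leq l<S$. The Daubechies basis used by Renaud (2002) qualifies with $S=4$.

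For any function $u$, put $u_{jk}(y)=2^{j/2}u(2^jy-k)$. The empirical coefficients of group $g$ are $\hat\beta_{jk}(\theta)=N^{-1}\sum_{i:Y_i=g}\psi_{jk}(\theta'X_i)$, and $\hat\alpha_{jk}(\theta)$ is defined likewise from $\phi$. Take $2^J\asymp N/\log N$, $0\leq j_0<J$ and $\lambda=A(\log N/N)^{1/2}$. The soft-thresholded estimator is

$$\hat p_g^\theta=\sum_k\hat\alpha_{j_0k}\phi_{j_0k}+\sum_{j=j_0}^{J-1}\sum_k\mathrm{sign}(\hat\beta_{jk})(|\hat\beta_{jk}|-\lambda)_+\psi_{jk}.\tag{2·2}$$

Substitution in $\Pi$ gives $\hat\Pi(\mathscr R,\theta)$, and the wavelet index is

$$\hat\Pi(\theta)=\inf_{\mathscr R\text{ simple}}\{\hat\Pi(\mathscr R,\theta)+K(\mathscr R)/\log N\}.\tag{2·3}$$

This is the soft-thresholded index of Renaud (2002), apart from the calibration of the threshold and a vanishing charge for each cut, which suppresses spurious regions in the tails.

## 3. CONVERGENCE OF THE ESTIMATED DIRECTION

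THEOREM 1. *Let $0<b\leq a\leq1/2$ and $\nu>0$. There exists a projection index with rate $a$ on $\mathscr P_S$ and rate $b$ on $\mathscr P_s$, both at level $\nu$, if and only if $a\leq\gamma(S)$ and*

$$\min(2a,\,2b+\nu)+\min(b/s,\,4b-1)\leq1.\tag{3·1}$$

*Condition* (3·1) *remains necessary when $\mathscr P_S$ is replaced by $\mathscr G$.*

At $b=\gamma(s)$ the second minimum equals $1-2b$, so (3·1) forces $a=\gamma(s)$. Adaptation is therefore impossible at every level $\nu>0$. If $a>\gamma(s)$ and $\nu\geq1$, the largest possible value of $b$ is

$$b_s(a)=\max\{s(1-2a),\,(1-a)/2\}<\gamma(s),\tag{3·2}$$

and we shall see that the wavelet index attains it.

The closest earlier results concern rules with one cut. Minimising the raw training error gives the cube-root rate (Kim & Pollard, 1990). Horowitz (1992, 1993) obtains the exponent $\gamma(s)$ by smoothing and shows it to be optimal. Feng et al. (2022) extend this to high dimensions and adapt to unknown $s$, up to logarithms, by selecting one bandwidth for all directions. Lower bounds valid for all estimators, such as that of Brown & Low (1996), therefore cannot produce the polynomial loss in (3·2).

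A related difficulty arises in distributed estimation, where locally tuned estimators can combine badly and adaptation has been studied under bit constraints (Szabó & van Zanten, 2019, 2020). In our setting each projection reports a real number with unlimited precision. The only restriction is that these numbers are compared.

The necessity of (3·1) comes from one family of problems. Fix a smooth even function $\zeta$ with values in $[0,1]$, support in $[-1,1]$ and $\zeta(0)=1$. Let $e_1,e_2$ be the first two coordinate vectors and let $Z\sim\mathcal N(0,I_M)$. The groups are equally likely and independent of $Z$, with $\sigma=1$ in group 1 and $\sigma=-1$ in group 2. The problem $Q(r,h)$ is

$$X=\sigma(Z+m_*+w_*\xi),\qquad \xi=\zeta\{(e_1'Z+1)/h\},$$

where $m_*=e_1+\tan(2r)e_2$ and $w_*=-\tan(2r)e_2$. Outside the slab $|x_1|\leq h$, it coincides with a Gaussian problem whose best direction is $\bar\theta=m_*/|m_*|$, at angle $2r$ from $e_1$. We need two lemmas, both proved in the Appendix.

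LEMMA 1. *If $r\leq h^s\leq1$ and $r$ is small enough, then $Q(r,h)\in\mathscr P_s$, with best direction $\pm e_1$.*

LEMMA 2. *Let $h\leq1$, $w\in R^M$ and $\kappa=|w|+|e_1'w|/h$. If $\kappa$ is below a constant depending only on $\zeta$, the law of $Z+w\xi$ has a density $\Lambda$ with respect to that of $Z$, and $E\Lambda^n(Z)\leq1+C_nh\kappa^2$ for every integer $n\geq2$.*

The next theorem says that an index which is accurate for Gaussian groups prefers the wrong direction $\bar\theta$ to each direction near the right one.

THEOREM 2. *Let $\Delta\geq0$, and let $I$ be a projection index such that, for every problem in $\mathscr G$,*

$$\mathrm{pr}\{I(\theta)-I(\theta^*)\leq\Delta\}\leq\varepsilon\quad\text{for each }\theta\text{ with }\rho\leq d(\theta,\theta^*)\leq\pi/2.\tag{3·3}$$

*Let $L\geq16$ be even, $h\leq1$ and $0<r\leq c_0h$, where $c_0>0$ is a small constant. Suppose that*

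$$16L\rho^2\leq r^2,\qquad Nhr^2\leq L,\qquad Nr^4\leq h.\tag{3·4}$$

*Then, under $Q(r,h)$, for every $\theta$ with $d(\theta,e_1)\leq r$ and every integer $n\geq2$,*

$$\mathrm{pr}\{I(\theta)-I(\bar\theta)\leq L\Delta\}\leq C_nL\varepsilon^{1-1/n}.$$

*Proof.* We join $\theta$ to $\bar\theta$ by a chain of almost Gaussian samples, each of which shares one projection exactly with the next. The idea of chaining comparisons is borrowed from revealed preference theory (Houthakker, 1950). The vectors $\theta_l$, $m_l$ and $w_l$ below lie in the plane spanned by $\theta$ and $\bar\theta$.

We first choose the directions. Let $t=d(\theta,\bar\theta)$, so that $r\leq t\leq3r$. Put $\theta_0=\theta$, and obtain $\theta_l$ by turning $\theta_{l-1}$ through the signed angle $t_l=t/L+(-1)^l\omega$, so that $\theta_L=\bar\theta$. We choose $\omega$ to satisfy

$$\prod_{l=1}^L\cos t_l=\cos t.\tag{3·5}$$

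Note that $\sum t_l^2=t^2/L+L\omega^2$, and that $x^2/2\leq-\log\cos x\leq x^2$ for $|x|\leq1$. The product is thus at least $\cos t$ at $\omega=t/(2L^{1/2})$ and at most $\cos t$ at $\omega=2t/L^{1/2}$. A solution between these values gives

$$\rho\leq\frac r{4L^{1/2}}\leq|t_l|\leq\frac{7r}{L^{1/2}},\qquad d(\theta_l,e_1)\leq4r.\tag{3·6}$$

Next we choose the means. Put $m_0=(\theta'm_*)\theta$ and $m_l=|m_{l-1}|\theta_l/\cos t_l$. Then

$$\theta_{l-1}'m_l=|m_{l-1}|,\quad\theta_l'm_l=|m_l|,\quad\theta_0'm_*=|m_0|,\quad\theta_L'm_*=|m_L|,$$

the last equality being (3·5). All the norms lie in $[1/2,2]$.

We now choose the perturbations. Let $u_0,\ldots,u_L$ be the arithmetic progression from $\theta_0'w_*$ to $\theta_L'w_*$. Both end points are $O(r^2)$, so $|u_l|\leq Cr^2$ and $|u_l-u_{l-1}|\leq Cr^2/L$. Define $w_l$ by

$$\theta_{l-1}'w_l=u_{l-1},\qquad\theta_l'w_l=u_l.$$

By (3·6), the component of $w_l$ orthogonal to $\theta_l$ has length

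$$|u_{l-1}-u_l\cos t_l|/|\sin t_l|\leq CrL^{-1/2}.$$

A unit vector orthogonal to $\theta_l$ has first coordinate at most $4r$ in absolute value. Hence $|e_1'w_l|\leq Cr^2$, and the quantity in Lemma 2 satisfies $\kappa_l\leq C(rL^{-1/2}+r^2/h)$. It is small if $c_0$ is small, and $Nh\kappa_l^2\leq C$ by (3·4).

Finally we couple the samples. Using the same variables $Z_i$, $\xi_i$, $\sigma_i$ and $U$ as for the sample from $Q(r,h)$, define

$$X_i^{(l)}=\sigma_i(Z_i+m_l+w_l\xi_i)\qquad(l=1,\ldots,L).$$

For $l=0,\ldots,L$, let $V_l$ be the value of the index at direction $\theta_l$ when the projected observations are $\sigma_i(\theta_l'Z_i+|m_l|+u_l\xi_i)$. By construction, sample $l$ has $I(\theta_{l-1})=V_{l-1}$ and $I(\theta_l)=V_l$. The sample from $Q(r,h)$ has $I(\theta)=V_0$ and $I(\bar\theta)=V_L$.

The Gaussian problem with means $\pm m_l$ has best direction $\theta_l$. By Lemma 2, the likelihood ratio of sample $l$ with respect to that problem has $n$th moment at most $\exp(C_nNh\kappa_l^2)$, which is bounded. Hölder's inequality, (3·3) and (3·6) give

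$$\mathrm{pr}(V_{l-1}-V_l\leq\Delta)\leq C_n\varepsilon^{1-1/n}.$$

If none of these $L$ events occurs, then $V_0-V_L>L\Delta$. □

The matching upper bound is as follows. Its proof is deferred to the Appendix.

THEOREM 3. *Let $\nu>0$, and let $A$ be large enough in terms of $\nu$, $B$, $M$ and the basis. For large $N$ and every problem in $\mathscr P_s$, with probability at least $1-N^{-\nu}$,*

$$\hat\Pi(\theta)-\hat\Pi(\theta^*)\geq\min\{(2\log N)^{-1},\ C^{-1}d^2(\theta,\theta^*)-C\rho_s^2\}\tag{3·7}$$

*for all $\theta$ with $d(\theta,\theta^*)\leq\pi/2$, where*

$$\rho_s=\lambda2^{j_0/2}+\min(2^{-j_0s},\ \lambda^{1/2}2^{-j_0/4}).$$

*The same holds with $S$ in place of $s$.*

*Proof of Theorem* 1. For necessity, suppose that $I$ has rate $a$ at level $\nu$ on $\mathscr G$ and that (3·1) fails. It then also fails for some $b_0<b$ close to $b$. Put $u=\min(b_0/s,4b_0-1)$, which is positive because $a\leq1/2$, and take

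$$r=N^{-b_0},\qquad h=N^{-u},\qquad L=2\lceil\max(8,N^{1-u-2b_0})\rceil.\tag{3·8}$$

Then $r\leq h^s$, $r/h\to0$, and the last two inequalities of (3·4) hold. Condition (3·3) holds with $\Delta=0$, $\rho=N^{-a}\log^CN$ and $\varepsilon=N^{-\nu}$. The failure of (3·1) at $b_0$ gives

$$2a>\max(2b_0,1-u),\qquad\nu>\max(0,1-u-2b_0).$$

The first inequality yields $16L\rho^2\leq r^2$ for large $N$. The second yields $L\varepsilon^{1-1/n}\to0$ for a large fixed $n$. By Theorem 2, $I(\bar\theta)<I(e_1)$ with probability tending to one under $Q(r,h)$. In view of Lemma 1, $I$ does not have rate $b$ on $\mathscr P_s$.

This argument also applies with $s=S$ and $b=a$. It then gives $2a+\min(a/S,4a-1)\leq1$, which is equivalent to $a\leq\gamma(S)$.

For sufficiency, suppose first that $2a\leq2b+\nu$, and use the wavelet index with $2^{j_0}\asymp N^{1-2a}$. Since $a\leq\gamma(S)$, we have $\rho_S^2\leq CN^{-2a}\log N$. Condition (3·1) now reads $b\leq\max\{s(1-2a),(1-a)/2\}$, and with $b\leq a$ it gives $\rho_s^2\leq CN^{-2b}\log N$. Theorem 3 provides both rates.

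Suppose instead that $a_1=b+\nu/2<a$. The previous case applies to the pair $(a_1,b)$. Let $\hat\Pi_1$ and $\hat\Pi_2$ be the wavelet indices with $2^{j_0}\asymp N^{1-2a_1}$ and $2^{j_0}\asymp N^{1-2a}$, with thresholds chosen for level $\nu+1$. We round the first index and break ties with the second:

$$I(\theta)=\lfloor\hat\Pi_1(\theta)/\tau+U\rfloor+\pi^{-1}\arctan\hat\Pi_2(\theta),\qquad\tau=N^{-2b}\log^2N,$$

where $U$ is uniform on $(0,1)$. We work on the events of Theorem 3 and on the hemisphere around $\theta^*$.

On $\mathscr P_s$, we have $\hat\Pi_1(\theta)-\hat\Pi_1(\theta^*)\geq\tau$ once $d(\theta,\theta^*)\geq N^{-b}\log^2N$. The integer parts then differ by at least one, so $I(\theta)>I(\theta^*)$.

On $\mathscr P_S$, we have $\hat\Pi_1(\theta)\geq\hat\Pi_1(\theta^*)-CN^{-2a_1}\log N$ for all $\theta$. Given the data, the integer part is therefore minimal at $\theta^*$ except with probability at most $CN^{-2a_1}\log N/\tau=CN^{-\nu}/\log N$. When it is minimal, $\hat\Pi_2(\theta)>\hat\Pi_2(\theta^*)$ implies $I(\theta)>I(\theta^*)$. Thus $I$ inherits the rate $a$ of $\hat\Pi_2$. □

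The loss also appears in expectation. Define the risk of $I$ on a class as the supremum of $d^2(\theta,\theta^*)\,\mathrm{pr}\{I(\theta)\leq I(\theta^*)\}$ over the problems and the hemisphere. If the risk on $\mathscr G$ is $O(N^{-2a_0})$ with $a_0>\gamma(s)$, then (3·3) holds with $\Delta=0$, $\rho=N^{-a}$ and $\varepsilon=O(N^{-2(a_0-a)})$ for $a$ slightly above $\gamma(s)$. The necessity argument then shows that the risk on $\mathscr P_s$ eventually exceeds $N^{-2b_0}$ for some $b_0<\gamma(s)$.

## 4. CONSEQUENCES FOR THE OPTIMISATION

Theorem 2 applies to every direction near $e_1$, so a more thorough search cannot repair the loss.

COROLLARY 1. *Let $\gamma(s)<a\leq\gamma(S)$ and $b>b_s(a)$. In each of the following cases there is a sequence of problems in $\mathscr P_s$ under which, with probability tending to one, every minimiser is at angle greater than $N^{-b}$ from $\pm\theta^*$:*

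(i) *any projection index with rate $a$ at level $\nu>k+1$ on $\mathscr G$ is minimised over a nonrandom symmetric set of at most $N^k$ directions;*

(ii) *the wavelet index, with $2^{j_0}\asymp N^{1-2a}$ and $A$ large enough, is minimised over the whole sphere.*

*Proof.* We may assume that $b<a$ and use (3·8) with $b_0=b$. Then (3·4) holds and $L=O(N)$. For (i), choose the coordinates so that $\bar\theta$ belongs to the given set, and sum the bound of Theorem 2 over its members within $r$ of $e_1$. The neighbourhood of $-e_1$ is handled by applying the same argument to the projection index $I(-\theta)$.

For (ii), Theorem 3 gives (3·3) with $\Delta=1/N$, $\rho=N^{-a}\log N$ and $\varepsilon$ any prescribed negative power of $N$. Soft thresholding is a contraction, so $\theta\mapsto\hat p_g^\theta$ is Lipschitz into $L_1$ with constant $C2^J\max|X_i|$. Hence $\hat\Pi$ has Lipschitz constant at most $CN^2$, with probability tending to one. Apply Theorem 2 at the points of a net of mesh $N^{-4}$ in the cap of radius $r$ around $e_1$. The gap $L\Delta$ exceeds the variation between net points, so $\bar\theta$ beats the whole cap. The opposite cap is treated as before. □

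The usual adaptive choice is $2^{j_0}\asymp N^{1/(2S+1)}$. With it, all the marginal densities are estimated uniformly to within $N^{-\gamma(s)}\log N$; see the end of the Appendix. By Theorem 3 and Corollary 1, however, the worst-case exponent of the selected direction is exactly

$$\frac{\max\{s,(S+1)/2\}}{2S+1}.$$

For $S=4$ and $s=2$ this is $5/18$. The optimal exponent is $2/5$, and even the cube-root rate is faster.

## 5. THRESHOLDING ACROSS PROJECTIONS

Each empirical coefficient is a function on the sphere, and a single projection does not reveal its slope. This suggests keeping or deleting the function as a whole. For a function $F$ on the sphere, let

$$\|F\|_j=\sup|F|+2^{-j}\mathrm{Lip}(F),$$

where the Lipschitz constant refers to $d$. In (2·2), take $j_0=0$ and replace the soft-thresholded coefficient by $\hat\beta_{jk}(\theta)1(\|\hat\beta_{jk}\|_j>\lambda)$. The criterion (2·3) then ceases to be a projection index, because the directions share one binary decision per coefficient.

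THEOREM 4. *Under the conditions of Theorem* 3, *the modified criterion satisfies* (3·7) *with $\rho_s=(\log N/N)^{\gamma(s)}$, for every $s\in(1,S]$.*

This wavelet counterpart of the adaptive result of Feng et al. (2022) is proved in the Appendix. It concerns the same classes and the same notion of rate as Theorem 1. The polynomial loss is thus caused entirely by treating the projections separately.

Two limits of the lower bounds should be noted. They are worst-case statements, in which the unfavourable problem varies with $N$. They also assume the comparisons (3·3), and do not cover an index that ranks the best Gaussian direction badly and yet has an accurate global minimiser.

## APPENDIX

### *Proof of Lemma* 1

Let $\varphi$ denote a standard Gaussian density and $\Phi$ the univariate Gaussian distribution function. Under $Q(r,h)$,

$$p_1(x)=\tfrac12\varphi\{x-e_1-\mu(x_1)e_2\},\quad p_2(x)=p_1(-x),\quad\mu(y)=\tan(2r)\{1-\zeta(y/h)\}.$$

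The Hölder norm of order $s$ of $\mu$ is at most $Crh^{-s}\leq C$. The corresponding norm of $qp_g$ on the unit ball around $x$ is therefore at most $C\exp(-|x|)$. This gives (C1), and integration over hyperplanes gives (C2).

As $r\to0$, we have $\sup(|\mu|+|\dot\mu|)\leq Cr^{1-1/s}\to0$. Hence $p_g$ and its gradient converge, uniformly with weight $\exp|x|$, to those of the Gaussian problem with means $\pm e_1$. Put $v=e_1'\theta$, and let $R(\theta,c)$ be the error of the rule that assigns $\{\theta'x>c\}$ to group 1. Then $R$ converges uniformly, and in $C^2$ near $(e_1,0)$, to

$$\{\Phi(c-v)+\Phi(-c-v)\}/2.$$

The limit has a well-separated nondegenerate minimum at $(e_1,0)$. The gradient of $R$ vanishes exactly at this point, because $\mu(0)=0$ gives $p_1=p_2$ on $\{x_1=0\}$. This proves the inequality in (C3) for rules with this pattern. Rules with no cut have error $1/2$. Rules with one cut, the opposite labels and $v\geq0$ have error at least $1/2-o(1)$. Both exceed $R(e_1,0)=\Phi(-1)$ by a fixed amount.

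It remains to show that no Borel partition does better. If $|v|\leq1/2$, every error is at least $\Phi(-1/2)-o(1)$. By symmetry we may now suppose that $v\geq1/2$. We show that $p_1^\theta(y)>p_1^\theta(-y)=p_2^\theta(y)$ for all $y>0$, so that the least error in direction $\theta$ is $R(\theta,0)$.

For $y\leq1$, the limiting difference is at least $y/C$, and convergence in $C^1$ changes it by $o(1)y$. For $y\geq1$, condition on the component of $Z$ orthogonal to $\theta$. In group 1, $\theta'X$ is then a function of $W=\theta'Z$ that equals $W+v+o(1)$ and has derivative $1+o(1)$, uniformly. The ratio of its conditional densities at $y$ and $-y$ is

$$\{1+o(1)\}\exp[2\{y+o(1)\}\{v+o(1)\}]>1,$$

as required. □

### *Proof of Lemma* 2

For small $\kappa$, the map $z\mapsto x=z+w\zeta\{(z_1+1)/h\}$ is a diffeomorphism. It is the identity outside the slab $|z_1+1|\leq h$, maps the slab onto itself, and has Jacobian $1+O(\kappa)$. Moreover $|\log\{\varphi(z)/\varphi(x)\}|\leq\kappa(|x|+1)$. Hence $\Lambda=1$ outside the slab and $|\Lambda(x)-1|\leq C\kappa\exp|x|$ inside it. It follows that $E|\Lambda-1|^i\leq C_ih\kappa^2$ for $i\geq2$. Since $E(\Lambda-1)=0$, the binomial expansion of $\{1+(\Lambda-1)\}^n$ gives the result. □

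### *Proof of Theorems* 3 *and* 4

Write $P_N$ and $P$ for the empirical and true expectations. The function $\chi(y)=\sum_{k\leq0}\dot\phi(y-k)$ is Hölder continuous, and it has compact support because $\sum_k\phi(y-k)=1$. We first show that, with probability at least $1-N^{-\nu}$,

$$|(P_N-P)1(Y=g,\theta'X\leq c)|\leq\lambda,\qquad|(P_N-P)\{1(Y=g)q(X)u_{jk}(\theta'X)\}|\leq\frac\lambda{4M}\tag{A·1}$$

for all $g$, $\theta$, $c$, $k$, $0\leq j<J$, $q$ as in (C2), and $u\in\{\phi,\dot\phi,\psi,\dot\psi,\chi\}$.

The first bound is the Vapnik–Chervonenkis inequality for half-spaces. For the second, (C1) bounds the integral of $|q|^np_g$ over any hyperplane by $C^nn!$. The $n$th absolute moment of the variable in braces is thus at most $C^nn!\,2^{j(n/2-1)}$. By Bernstein's inequality, its deviation exceeds $C\{(x/N)^{1/2}+2^{j/2}x/N\}$ with probability at most $2\exp(-x)$. With $x$ a large multiple of $\log N$, this is $O\{(\log N/N)^{1/2}\}$.

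We may assume that $\max|X_i|\leq N$, which fails with exponentially small probability. If the support of $u_{jk}$ misses $[-N,N]$, the empirical mean is then zero and the true mean is exponentially small. Only polynomially many pairs $(j,k)$ remain. Their empirical and true means are Hölder continuous in $\theta$, with constants polynomial in $N$. A union bound over a net of polynomial size proves (A·1) for large $A$. The rest of the argument takes place on this event.

We next bound the integrated error $E_g(\theta,c)=\int_{-\infty}^c(\hat p_g^\theta-p_g^\theta)$. The wavelet projections of $p_g^\theta$ converge in $L_1$, so $E_g=E_g^0+E_g^1$, where

$$E_g^0=(P_N-P)\{1(Y=g)H_c(\theta'X)\},\qquad H_c(y)=\sum_k\phi(2^{j_0}y-k)\int_{-\infty}^{2^{j_0}c-k}\phi,$$

$$E_g^1=\sum_{j\geq j_0}\sum_kD_{jk}(\theta)\,2^{-j/2}\Psi(2^jc-k).$$

Here $\Psi$ is the compactly supported primitive of $\psi$, and $D_{jk}$ is the thresholded coefficient minus the true coefficient $\beta_{jk}$. In particular $D_{jk}=-\beta_{jk}$ for $j\geq J$.

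The integrals in $H_c$ equal one for $k$ up to some $k_0$ and vanish for $k>k_0+C$. Thus $2^{-j_0/2}\dot H_c$ is a combination, with bounded weights, of $\chi_{j_0k_0}$ and boundedly many of the $(\dot\phi)_{j_0k}$. In particular $H_c$ has uniformly bounded variation and vanishes at $+\infty$. Differentiating in $\theta$ and $c$ and using (A·1), we obtain

$$\sup|E_g^0|\leq C\lambda,\qquad\mathrm{Lip}(E_g^0)\leq C\lambda2^{j_0/2}.\tag{A·2}$$

Only boundedly many $k$ contribute to $E_g^1$ at each level and each $c$, so

$$\sup|E_g^1|\leq C\sum_{j\geq j_0}2^{-j/2}\sup_{k,\theta}|D_{jk}|,\qquad\mathrm{Lip}(E_g^1)\leq C\sum_{j\geq j_0}2^{j/2}\sup_k\|D_{jk}\|_j.\tag{A·3}$$

Now $\beta_{jk}=\int\psi_{jk}p_g^\theta$ and $\nabla\beta_{jk}=2^j\int(\dot\psi)_{jk}(xp_g)^\theta$. Both $\psi$ and $\dot\psi$ annihilate polynomials of degree less than $S$. Taylor's formula with (C2), and then (A·1), give

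$$\|\beta_{jk}\|_j\leq C2^{-j(s+1/2)}\quad(j\geq0),\qquad\|\hat\beta_{jk}-\beta_{jk}\|_j\leq\lambda/2\quad(j<J).$$

For $j\geq J$ and large $N$, the first bound is below $\lambda$.

Consider soft thresholding. We always have $|D_{jk}|\leq3\lambda/2$. If $\|\beta_{jk}\|_j\leq\lambda/2$, the thresholded coefficient vanishes identically. Otherwise its norm is at most $\|\hat\beta_{jk}\|_j\leq2\|\beta_{jk}\|_j$, because the rule is a contraction fixing zero. In either case $\|D_{jk}\|_j\leq3\|\beta_{jk}\|_j$. By (A·3),

$$\sup|E_g^1|\leq C\lambda2^{-j_0/2},\qquad\mathrm{Lip}(E_g^1)\leq C2^{-j_0s}.$$

Consider instead the rule of § 5. A retained coefficient has $\|\beta_{jk}\|_j>\lambda/2$, and a deleted one has $\|\beta_{jk}\|_j\leq3\lambda/2$. Hence $\|D_{jk}\|_j\leq C\min(\lambda,2^{-j(s+1/2)})$, and (A·3) gives

$$\sup|E_g^1|\leq C\lambda,\qquad\mathrm{Lip}(E_g^1)\leq C\lambda^{2s/(2s+1)}.$$

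Combining these bounds with (A·2), we have in both cases, with the respective values of $\rho_s$,

$$\sup|E_g|\leq C\lambda,\qquad|E_g(\theta,c)-E_g(\tilde\theta,\tilde c)|\leq C\rho_s\{d(\theta,\tilde\theta)+|c-\tilde c|+\rho_s\}.\tag{A·4}$$

We can now compare rules. For a simple rule, $\hat\Pi(\mathscr R,\theta)-\Pi(\mathscr R,\theta)$ is a signed sum of the $2K$ terms $E_g(\theta,c_i)$ and of one term $E_g(\theta,\infty)$, which does not depend on $\theta$. The form of the sum depends only on the pattern. Let $T$ be the penalised estimated error of $(\mathscr R,\theta)$ minus that of $(\mathscr R^*,\theta^*)$, where $d(\theta,\theta^*)\leq\pi/2$. For large $N$, (C3) and (A·4) give three cases.

If $K>K^*$, then $T\geq(K-K^*)/\log N-C(K+K^*+1)\lambda\geq(2\log N)^{-1}$.

If $K\leq K^*$ and $\delta=1$, then $T\geq1/B-B/\log N-C\lambda\geq(2\log N)^{-1}$.

If $\delta<1$, the patterns agree, and

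$$T\geq\delta^2/B-C\rho_s(\delta+\rho_s)\geq d^2(\theta,\theta^*)/(2B)-C\rho_s^2.$$

Since $\hat\Pi(\theta)-\hat\Pi(\theta^*)\geq\inf_{\mathscr R}T$, this proves (3·7) for both theorems. □

The same bounds show that soft thresholding satisfies $|D_{jk}|\leq C\min(\lambda,2^{-j(s+1/2)})$. Therefore $\sup_{\theta,y}|\hat p_g^\theta(y)-p_g^\theta(y)|\leq C\{\lambda2^{j_0/2}+\lambda^{2s/(2s+1)}\}$, which gives the statement about the marginal densities in § 4.
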